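\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Inductive Proof of the Memory-Independent\\
Communication Lower Bound for Strassen's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballard, Demmel, Holtz, Lipshitz, and Schwartz (2012) showed that if Strassen's algorithm multiplies $n\times n$ matrices on $P$ processors, with asymptotically minimal computational cost and no redundant computation, then for large $P$ some processor communicates $\Omega(n^2/P^{2/\omega_0})$ words, where $\omega_0=\log_2 7$. The bound holds for every memory size, and it limits the range of perfect strong scaling.

We prove this theorem, under the same assumptions and with explicit constants, by one short induction on the depth of the recursion. The proof uses no edge expansion, path routing, or information flow, and relies on no earlier lemma. We also include short proofs of the companion bound for load-balanced classical multiplication with one copy of the input, and of the resulting limits on strong scaling.
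\end{abstract}

\noindent\textbf{ACM Classification Keywords}: F.2.1

\noindent\textbf{ACM General Terms}: Algorithms, Theory.

\section{Introduction}

Extra memory reduces the communication of parallel matrix multiplication only up to a point. Ballard, Demmel, Holtz, Lipshitz, and Schwartz \cite{BDHLS} located this point for load-balanced executions of Strassen's algorithm \cite{Strassen} without redundant computation. Their proof is brief because it imports three results from \cite{BDHS}: an estimate for the edge expansion of the decoding graph, a decomposition that transfers the estimate to small sets, and a degree bound. The first of these is the main lemma of \cite{BDHS}. Our aim is a proof that stays brief when nothing is imported.

We show that, without redundant computation, a processor that performs $F$ scalar multiplications, computes $Y$ entries of the output, and sends or receives $W$ words satisfies
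\begin{equation}\label{eq:main}
F^{2/\omega_0}\le 4W+Y .
\end{equation}
Removing the innermost level of the recursion leaves four disjoint copies of the next smaller decoding graph. Up to a loss paid for by communication, the processor computes at least $F/7$ inputs of \emph{each} copy. Since $4\,(F/7)^{2/\omega_0}=F^{2/\omega_0}$, inequality \eqref{eq:main} follows by induction. Summing it over the processors gives the theorem.

Several alternatives to edge expansion are known. Scott, Holtz, and Schwartz \cite{SHS} pass to subcomputations of a suitable size, route paths between their inputs and outputs, and bound the congestion. Bilardi and De Stefani \cite{BD} bound dominator sets of such subcomputations by means of the Grigoriev flow of matrix multiplication; see also Nissim and Schwartz \cite{NS}. These methods reach cases that neither \cite{BDHLS} nor this paper covers, namely disconnected decoding graphs and recomputation, respectively. For the theorem of \cite{BDHLS}, the induction dispenses with both of their steps: no subproblem size is chosen, and no routing or flow bound is needed. Ju, Zhang, and Solomonik \cite{JZS} derive inequalities similar in form to \eqref{eq:main} from ranks of submatrices of Kronecker products. Theirs allow the sums to be reorganized, but have the smaller exponent $\log_3 2$ in place of $2/\omega_0=\log_7 4$.

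Two ingredients of our proof come from \cite[Section 4.1]{BDHS}: the description of the decoding graph by four smaller copies, and the observation that a base graph shared between processors forces communication. Induction on a recursive computation graph goes back to Hong and Kung's analysis of the FFT \cite{HK}, and we treat the output term as \cite{BDHLS} does in the classical case. Our contribution is Lemma~\ref{lem:key} and its proof, which we have not seen elsewhere.

Section~\ref{sec:strassen} contains the entire proof of the main theorem. Section~\ref{sec:classical} treats classical multiplication in the same format, and Section~\ref{sec:scaling} deduces the limits on strong scaling. Section~\ref{sec:ext} gives further uses of the induction. Table~\ref{tbl:summary} collects the bounds.

\section{Communication Lower Bounds}

We work in the distributed-memory model of \cite{BDHLS}. There are $P$ processors, each of which operates only on values in its own memory of $M$ words. A communicated word carries one value of the computation. We write $W_p$ for the number of words that processor $p$ sends or receives, so the bandwidth cost is $\Omega(\max_p W_p)$. The task is to compute $C=AB$ for $n\times n$ matrices.

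Call an execution \emph{$K$-balanced} if no processor performs more than $KN/P$ scalar multiplications, where $N=n^{\omega_0}$ for Strassen's algorithm and $N=n^3$ for the classical one. An execution with asymptotically minimal computational cost, as assumed in \cite{BDHLS}, is $K$-balanced for a constant $K$.

\subsection{Strassen's Matrix Multiplication}
\label{sec:strassen}

Let $n=2^k$ and $\gamma=2/\omega_0$, so that $0<\gamma<1$ and $7^\gamma=4$. Strassen's algorithm recursively computes seven products $Q_1,\dots,Q_7$ of half the dimension, and then forms
\begin{align*}
C_{11}&=Q_1+Q_4-Q_5+Q_7, & C_{12}&=Q_3+Q_5,\\
C_{22}&=Q_1-Q_2+Q_3+Q_6, & C_{21}&=Q_2+Q_4.
\end{align*}
Evaluating these formulas at one position of the blocks, with any bracketing, gives a computation graph with seven inputs and four outputs, which we call a \emph{cell}. A cell is connected as an undirected graph, because $C_{11}$ and $C_{22}$ share $Q_1$ and together use all seven inputs.

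The cells from all $k$ levels of the recursion form the \emph{decoding graph} $D_k$. Its inputs are the $7^k$ scalar products, and its outputs are the $4^k$ entries of $C$. The graph $D_0$ is one vertex, which is both input and output. For $k\ge1$:
\begin{quote}
$D_k$ consists of a first layer of $7^{k-1}$ disjoint cells, followed by four disjoint copies of $D_{k-1}$. The inputs of copy $i$ are the $i$th outputs of the first-layer cells.
\end{quote}
Indeed, the first layer completes the $2\times2$ subproblems. All later steps add and assemble blocks of even dimension, so they act separately on the four classes of entries given by the parities of row and column.

A set $S$ of vertices \emph{splits} a cell if it contains some but not all of the cell's vertices.

\begin{lemma}\label{lem:key}
If a set $S$ of vertices of $D_k$ contains $F$ inputs and $Y$ outputs and splits $X$ cells, then
\[
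F^\gamma\le 4X+Y .
\]
\end{lemma}

\begin{proof}
For $k=0$ we have $F=Y\in\{0,1\}$. For $k\ge 1$, let $x$ be the number of split cells in the first layer, and let $F_i,X_i,Y_i$ be the three counts for $S$ within copy $i$ of $D_{k-1}$. A first-layer cell with an input in $S$ is either split or has its $i$th output in $S$. Hence $F\le 7(F_i+x)$ for every $i$, and
\[
\tfrac14F^\gamma=(F/7)^\gamma\le (F_i+x)^\gamma\le F_i^\gamma+x\le 4X_i+Y_i+x .
\]
Here we used $(a+b)^\gamma\le a^\gamma+b^\gamma$, the bound $x^\gamma\le x$ for integers $x\ge0$, and the induction hypothesis. Now sum over $i=1,\dots,4$, noting that $X=x+\sum_iX_i$ and $Y=\sum_i Y_i$.
\end{proof}

The following is Theorem 2.1 of \cite{BDHLS}, with explicit constants. It assumes nothing about $M$, or about how $A$ and $B$ are initially distributed or replicated.

\begin{theorem}\label{thm:strassen}
In a $K$-balanced execution of Strassen's algorithm in which each operation is performed by exactly one processor,
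\[
\max_p W_p\ \ge\ \frac{n^2}{4P}\left(\Bigl(\frac PK\Bigr)^{1-2/\omega_0}-1\right).
\]
For constant $K$ this is $\Omega(n^2/P^{2/\omega_0})$ for all $P\ge 2K$, and for all $P\ge2$ if $K<2$.
\end{theorem}

\begin{proof}
Let $S$ be the set of vertices of $D_k$ computed by processor $p$. Cells are connected, so each cell split by $S$ has an edge $u\to v$ with exactly one end in $S$. Since $u$ is computed only once, $p$ must send or receive it. All edges leaving $u$ lie in one cell, so different cells give different words. Thus $S$ splits at most $W_p$ cells.

Suppose that $p$ computes $\phi_p7^k$ of the products and $Y_p$ of the outputs. Since $\phi_p\le K/P$ and $(7^k)^\gamma=n^2$, Lemma~\ref{lem:key} gives
\[
4W_p+Y_p\ \ge\ n^2\phi_p^{\gamma}\ \ge\ n^2\phi_p\,(P/K)^{1-\gamma}.
\]
Summing over $p$, with $\sum_p\phi_p=1$ and $\sum_pY_p=n^2$, we obtain $4\sum_pW_p+n^2\ge n^2(P/K)^{1-\gamma}$. This gives the displayed bound. When $P/K$ is bounded away from $1$, the term $-1$ costs only a constant factor.
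\end{proof}

\subsection{Classical Matrix Multiplication}
\label{sec:classical}

The classical bound of \cite{BDHLS} has variants in \cite{ACS,ITT,SD,SS}, and Al Daas et al.\ \cite{ABGKR} found its sharp constant. The argument below is the standard one, based on the Loomis--Whitney inequality \cite{LW}. We include it for completeness and claim no novelty for it.

Redundant computation is allowed here. Following \cite{BDHLS}, we fix one final copy of each entry $c_{ij}$, and count only that copy and the $n$ multiplications $a_{i\ell}b_{\ell j}$ that were summed to produce it.

\begin{lemma}\label{lem:classical}
If a processor starts with $I$ input entries, performs $F$ multiplications, ends with $Y$ output entries, and sends or receives $W$ words, then $3F^{2/3}\le W+I+Y$.
\end{lemma}

\begin{proof}
Let $\hat A,\hat B,\hat C$ be the $0/1$ matrices marking the entries of $A,B,C$ involved in the $F$ multiplications, and let $a,b,c$ be their numbers of ones. By the Cauchy--Schwarz and arithmetic--geometric mean inequalities, with $\|\cdot\|$ the Frobenius norm,
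\[
F\le\sum_{i,j}(\hat A\hat B)_{ij}\hat C_{ij}\le\|\hat A\|\,\|\hat B\|\,\|\hat C\|=\sqrt{abc}\le\Bigl(\frac{a+b+c}{3}\Bigr)^{3/2}.
\]
Each marked entry of $A$ or $B$ is held at the start or received. For each marked entry of $C$, the processor either holds it at the end or sends it, possibly as a partial sum or a single term. These words are distinct, so $a+b+c\le W+I+Y$.
\end{proof}

\begin{theorem}\label{thm:classical}
In a $K$-balanced execution of classical matrix multiplication that starts with one copy of $A$ and $B$,
\[
\max_pW_p\ \ge\ \frac{3n^2}{P}\left(\Bigl(\frac PK\Bigr)^{1/3}-1\right).
\]
For constant $K$ this is $\Omega(n^2/P^{2/3})$ for all $P\ge2K$, and for all $P\ge 2$ if $K<2$.
\end{theorem}

\begin{proof}
If $p$ performs $\phi_pn^3$ of the counted multiplications, then Lemma~\ref{lem:classical} gives $W_p+I_p+Y_p\ge3n^2\phi_p^{2/3}\ge 3n^2\phi_p(P/K)^{1/3}$. Sum over $p$, using $\sum_p\phi_p=1$ and $\sum_p(I_p+Y_p)=3n^2$.
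\end{proof}

\section{Limits of Strong Scaling}
\label{sec:scaling}

We now recover the scaling limits of \cite{BDHLS}. Throughout this section $K$ is constant and $M=O(n^2)$. Storing the matrices takes $P_{\min}=\Theta(n^2/M)$ processors. At that end of the range, the bandwidth-optimal algorithms of \cite{CAPS} and \cite{SD} have bandwidth cost
\begin{equation}\label{eq:perfect}
O\left(\frac{n^{\omega}}{PM^{\omega/2-1}}\right),
\end{equation}
with $\omega=\omega_0$ and $\omega=3$, respectively. Perfect strong scaling requires every cost to fall in proportion to $1/P$. For a bandwidth-optimal algorithm, it therefore requires \eqref{eq:perfect} to remain true as $P$ grows.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}\hline
 & Classical & Strassen\\ \hline
Assumption besides load balance & one copy of the input & no redundant computation\\ \hline
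Inequality for one processor & $3F^{2/3}\le W+I+Y$ & $F^{2/\omega_0}\le 4W+Y$\\ \hline
Memory-independent bound & $\Omega(n^2/P^{2/3})$ & $\Omega(n^2/P^{2/\omega_0})$\\ \hline
Limit of perfect strong scaling & $P=O(n^3/M^{3/2})$ & $P=O(n^{\omega_0}/M^{\omega_0/2})$\\ \hline
\end{tabular}
\caption{Bounds for $K$-balanced executions, with $K$ constant and $P\ge 2K$. The last row concerns bandwidth-optimal algorithms.}
\label{tbl:summary}
\end{table}

\begin{corollary}\label{cor:strassen}
Under the assumptions of Theorem~\ref{thm:strassen}, the bandwidth cost can satisfy \eqref{eq:perfect} with $\omega=\omega_0$ only if $P=O(n^{\omega_0}/M^{\omega_0/2})$.
\end{corollary}

\begin{proof}
We may assume $P\ge2K$. Comparing Theorem~\ref{thm:strassen} with \eqref{eq:perfect} gives $P^{1-2/\omega}=O\bigl((n^2/M)^{\omega/2-1}\bigr)$. The exponent on the right is $\omega/2$ times the exponent on the left, so $P=O\bigl((n^2/M)^{\omega/2}\bigr)$.
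\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:classical}, the bandwidth cost can satisfy \eqref{eq:perfect} with $\omega=3$ only if $P=O(n^3/M^{3/2})$.
\end{corollary}

\begin{proof}
Repeat the previous calculation with Theorem~\ref{thm:classical} and $\omega=3$.
\end{proof}

\section{Extensions and Open Problems}
\label{sec:ext}

None of the following is needed for Theorem~\ref{thm:strassen}. We continue to exclude redundant computation.

\paragraph{Strassen-like algorithms.}
Suppose that the base case multiplies $n_0\times n_0$ matrices with $q>n_0^2$ products, and that its cell is connected. Replacing $7$ by $q$ and $4$ by $n_0^2$ in the proof of Lemma~\ref{lem:key} gives $F^\gamma\le n_0^2X+Y$, where now $\omega_0=\log_{n_0}q$ and $\gamma=2/\omega_0$. Every vertex lies in at most two cells, so $X\le 2W_p$, even if a cell uses one of its outputs to compute another. Theorem~\ref{thm:strassen} follows with $2n_0^2$ in place of $4$, and Corollary~\ref{cor:strassen} follows from it. This recovers the extension to Strassen-like algorithms in \cite{BDHLS}.

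\paragraph{Balance among all decoding vertices.}
A footnote in \cite{BDHLS} extends the Strassen bound to every $P\ge2$ under a strict load balance, measured on the vertices of $D_k$ rather than on the products alone. This version also follows. Only $P<2K$ is at issue, and it suffices to assume that no processor computes more than a fraction $1-\varepsilon$ of the vertices of $D_k$, for a fixed $\varepsilon>0$.

We compare successive layers, as in \cite{BDHS}. Suppose that $p$ computes a fraction $\sigma$ of the inputs of a layer and splits a fraction $\xi$ of its cells. Then it computes at least a fraction $\sigma-\xi$ of those cells entirely, and hence at least that fraction of the next layer's inputs. Each layer has at least $n^2/4$ cells, so the fractions $\xi$ sum to at most $4W_p/n^2$. Thus $p$ computes at least a fraction $\phi_p-4W_p/n^2$ of $D_k$. It follows that either some $W_p\ge\varepsilon n^2/8$, or every $\phi_p\le1-\varepsilon/2$. In the second case Theorem~\ref{thm:strassen} applies with balance parameter $(1-\varepsilon/2)P$. As $P$ is bounded, both cases give $\max_pW_p=\Omega(n^2)$.

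\paragraph{The memory-dependent bound.}
Lemma~\ref{lem:key} also gives the parallel bound of \cite{BDHS}, by the segment argument of \cite{HK,ITT}. Take a processor $p$ that performs at least $n^{\omega_0}/P$ multiplications. Cut its execution into at most $W_p/M+1$ segments, in each of which it communicates at most $M$ words, and let $S$ be the set of vertices of $D_k$ that it computes in one segment.

Each split cell again supplies an edge $u\to v$ with exactly one end in $S$. If $u\notin S$, then $u$ is in memory when the segment starts or is received during it. If $u\in S$, then $u$ is sent during the segment or is in memory when it ends, and the same holds for every output in $S$. These values are distinct, so $X+Y\le3M$. By Lemma~\ref{lem:key} the segment contains at most $(12M)^{\omega_0/2}$ multiplications, and therefore
\[
W_p\ \ge\ \frac{n^{\omega_0}}{12^{\omega_0/2}\,P\,M^{\omega_0/2-1}}-M .
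\]

\paragraph{Open problems.}
Charging a word to every split cell requires that cells be connected and that values be computed once. We do not know whether an equally short induction can treat disconnected cells, as in \cite{SHS}, or recomputation, as in \cite{BD,NS}. Also, the constant in the classical bound is sharp for $K=1$ \cite{ABGKR}, but we do not know the best constant in Theorem~\ref{thm:strassen}, whose proof ignores all communication spent on encoding $A$ and $B$.

\end{document}
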